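# Sharp limits on the joint robustness of sequentially updated posteriors to outliers and priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The γ-posterior of Nakagawa and Hashimoto discounts outliers, is asymptotically normal and can be updated sequentially. We determine how far it can also be made insensitive to the prior in total variation. The parameter ranges over a $p$-dimensional box, and the γ-likelihood is smooth with a nondegenerate interior maximum. We allow every sequential updating rule that accepts all bounded quasi-likelihoods and, started from the uniform prior, is monotone, symmetric and of bounded influence.

If the posterior contracts at rate $r_n$, its sensitivity at the uniform prior is at least of order $1/(nr_n^{p+2})$. If a remote outlier moves it by $O(\delta_n)$, its worst sensitivity over priors worth $\varepsilon n$ observations is at least of order $1/(n\delta_nr_n^{p+2})$. For small $\varepsilon$, explicit rules attain both bounds when $r_n=n^{-\rho}$ and $\delta_n=n^{-1-\kappa}$, with $1/(p+2)\le\rho\le1/2$ and $\kappa>0$. In particular, the exponential sensitivity of the γ-posterior over such priors can be reduced to $O(n^{p/2+1+\kappa})$ without changing its normal limit, but not to $O(n^{p/2+1})$. Over all priors, the γ-posterior has exactly the smallest Lipschitz constant among the asymptotically normal rules of this class.

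**Keywords:** γ-divergence; local sensitivity; lower bound; quasi-posterior; sequential updating

**Mathematics Subject Classification:** Primary 62F15; Secondary 62F35

## 1 Introduction

A posterior distribution can be protected against outliers by replacing the log-likelihood with a bounded quasi-likelihood. Ghosh and Basu (2016) used the density power divergence for this purpose. Nakagawa and Hashimoto (2020) used the γ-divergence of Jones et al. (2001) and Fujisawa and Eguchi (2008). They transformed the γ-cross entropy into a sum over observations, so that one posterior can serve as the prior for the next update. In their Section 4.2, they suggested that the local sensitivity of Gustafson and Wasserman (1995) might lead to a posterior that is robust to the prior as well as to outliers.

For posteriors of the form prior × likelihood, the obstacles are known. Gustafson and Wasserman (1995) showed that the worst-case local sensitivity in total variation grows like $n^{p/2}$. Sprungk (2020) gave Lipschitz bounds that deteriorate as the posterior concentrates, and Owhadi et al. (2015) exhibited extreme sensitivity over classes of priors. Recent robust posteriors, such as those of Marusic et al. (2025) and Fujisawa et al. (2026), keep the product form.

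Sequential updating alone does not force this form. Its derivation by Bissiri et al. (2016) uses further axioms, including one on restriction to subsets (see also Houssineau and Chérief-Abdellatif (2026)). Knoblauch et al. (2019) and Mildner et al. (2025) seek prior robustness by changing the divergence between posterior and prior. To our knowledge, no sharp lower bound on prior sensitivity is available for sequential rules outside the product form.

We give such bounds under conditions (R1)–(R3) below, and construct rules that attain them. The table summarizes the case of asymptotically normal rules. Here $Q_n$ is a regular sequence of quasi-likelihoods on a box, $\varepsilon$ is small, $\kappa>0$ is arbitrary, and $\delta_n$ bounds the influence of a remote outlier.

| Priors | Sensitivity of the γ-posterior | Lower bound for every rule | Attained |
|---|---|---|---|
| uniform | $\asymp n^{p/2}$ | $cn^{p/2}$ | $O(n^{p/2})$ |
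| worth $\varepsilon n$ observations | $\ge e^{cn}$ | $cn^{p/2}/\delta_n$, and $\gg n^{p/2+1}$ | $O(n^{p/2+1+\kappa})$, with $\delta_n=n^{-1-\kappa}$ |
| all | $e^{\max Q_n-\min Q_n}$ | $e^{\max Q_n-\min Q_n}$ | by the γ-posterior |

If a wider posterior is acceptable, the sensitivity at each fixed prior with bounded log-density can be kept bounded. The best contraction rate compatible with this is $n^{-1/(p+2)}$.

Section 2 defines the class of rules and constructs a family within it. Sections 3 and 4 establish the asymptotic and robustness properties of this family. Section 5 proves the lower bounds.

## 2 Construction of updating rules

Let $\Theta=[0,1]^p$; any compact box reduces to this by an affine map. Let $\mathcal P$ be the set of probability densities on $\Theta$ with bounded logarithm, and let $\mathbf 1$ be the uniform density. Functions that agree almost everywhere are identified. We write $|A|$ for Lebesgue measure, $\pi(A)=\int_A\pi$, $B(\theta,r)$ for a Euclidean ball, $e_1$ for the first coordinate vector, and $\operatorname{osc}Q=\sup Q-\inf Q$. Positive constants $c,C$ do not depend on $n$.

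A *rule* assigns to every bounded measurable $Q:\Theta\to\mathbb R$ a map $U_Q:\mathcal P\to\mathcal P$. Here $Q$ is a quasi-likelihood on the logarithmic scale. Put $\Gamma(Q)=U_Q\mathbf 1$. We use the following conditions.

**(R1)** *Sequential updating.* $U_0$ is the identity and $U_{Q'}\circ U_Q=U_{Q+Q'}$.

**(R2)** *Monotonicity and symmetry.* $\Gamma(Q)=F\circ Q$ for a nondecreasing $F:\mathbb R\to[0,\infty)$, which may depend in any way on the distribution of $Q$ under Lebesgue measure, but on nothing else.

**(R3)** *Bounded influence.* For every $Q$, $\|\Gamma(Q+h)-\Gamma(Q)\|_\infty=O(\|h\|_\infty)$ as $\|h\|_\infty\to0$.

Conditions (R2) and (R3) concern only updates of the uniform prior. *Bayes' rule* $U_Q\pi=e^Q\pi/\int e^Q\pi$ satisfies all three. The γ-posterior is Bayes' rule applied to the γ-likelihood, which up to an additive constant is
$$
Q_n^{(\gamma)}(\theta)=\sum_{i=1}^nq^{(\gamma)}(\theta;X_i),\qquad
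q^{(\gamma)}(\theta;x)=\frac1\gamma f_\theta(x)^\gamma\Big(\int f_\theta^{1+\gamma}\Big)^{-\gamma/(1+\gamma)}.
$$

**Remark 2.1.** The rule $U_Q\pi=e^Q/\int e^Q$, which ignores the prior, satisfies (R2) and (R3) and has zero sensitivity. Thus none of our lower bounds holds without (R1).

We call a sequence $(Q_n)$ *regular* if $Q_n/n\to M$ in $C^2(\Theta)$, where $M$ has a unique maximizer $\theta_M$, this point is interior, and $J=-\nabla^2M(\theta_M)$ is positive definite.

For such an $M$, Taylor's theorem and compactness give constants $\varepsilon_0,a,b>0$ and a ball $B_0\subset\Theta$ centered at $\theta_M$ with the following property. If $\|Q/n-M\|_{C^2}\le2\varepsilon_0$, then $Q$ has a unique maximizer $\hat\theta$. It lies in the concentric ball of half the radius and is the only critical point of $Q$ in $B_0$. Moreover,
$$
2anI\preceq-\nabla^2Q\preceq2bnI\quad\text{on }B_0,\tag{1}
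$$
$$
an\|\theta-\hat\theta\|^2\le Q(\hat\theta)-Q(\theta)\le bn\|\theta-\hat\theta\|^2\quad\text{on }\Theta.\tag{2}
$$
We write $\hat\theta_n$ for the maximizer of $Q_n$.

**Example 2.1 (Normal distribution).** Let $f_\theta$ be the $N(\mu,\sigma^2)$ density, with $(\mu,\sigma^2)$ in a compact box on which $\sigma^2>0$. Then $\|q^{(\gamma)}(\cdot;x)\|_{C^2}$ is bounded in $x$. For i.i.d. data from any distribution, the strong law in $C^2(\Theta)$ gives $Q_n^{(\gamma)}/n\to Eq^{(\gamma)}(\cdot;X_1)$. The γ-likelihood is therefore almost surely regular whenever this limit has a unique, interior, nondegenerate maximum.

**Definition 2.1.** Let $r_n$ and $\delta_n$ be positive sequences tending to zero. Each of the following properties is required for every regular $(Q_n)$.

(i) A rule has *radius* $r_n$ if $\lim_{L\to\infty}\liminf_n\Gamma(Q_n)(B(\hat\theta_n,Lr_n))=1$.

(ii) It is *asymptotically normal* if the total variation distance between $\Gamma(Q_n)$ and $N_p(\hat\theta_n,(nJ)^{-1})$ tends to zero.

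(iii) It has *outlier influence* $\delta_n$ if $\|\Gamma(Q_n+h)-\Gamma(Q_n)\|_1=O(\delta_n)$ for each fixed smooth $h$ that vanishes near $\theta_M$.

In (iii), $h$ stands for the contribution $q^{(\gamma)}(\cdot;x_o)$ of a remote outlier. Its vanishing near $\theta_M$ idealizes the assumption $f(x_o)\approx0$ of Nakagawa and Hashimoto (2020).

**Definition 2.2.** The sensitivity at a prior $\pi$ is
$$
s(\pi;Q)=\limsup_{\nu\in\mathcal P,\ 0<\|\nu-\pi\|_\infty\to0}\frac{\|U_Q\nu-U_Q\pi\|_1}{\|\nu-\pi\|_1}.
$$
The sensitivity over *priors worth $\varepsilon n$ observations* and the global sensitivity are, respectively,
$$
S_\varepsilon(Q_n)=\sup_{\|P\|_{C^2}\le\varepsilon n}s(\Gamma(P);Q_n),\qquad
\operatorname{Lip}(Q)=\sup_{\pi\ne\nu}\frac{\|U_Q\nu-U_Q\pi\|_1}{\|\nu-\pi\|_1}.
$$

The quantity $s$ is the local Lipschitz version of the Gustafson–Wasserman measure: the direction of perturbation may vary as its size shrinks. For Bayes' rule and continuous $Q$, the proof of Proposition 4.2 shows that $s$ equals the supremum of their directional measure.

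The quantity $S_\varepsilon$ is relevant when the prior comes from an earlier update. In Example 2.1, it covers the posterior from any $c\varepsilon n$ earlier observations, even if all of them are outliers. The function $P$ need not itself be a γ-likelihood.

We now construct the rules. For a convex $C^1$ bijection $\psi:\mathbb R\to(0,\infty)$ with $\psi'>0$ and $\psi(0)=1$, put
$$
U_Q\pi=\psi(\xi+Q-\tau),\qquad \xi=\psi^{-1}(\pi),\tag{3}
$$
where the constant $\tau$ makes the integral equal to one. By continuity and strict monotonicity, $\tau$ exists, is unique and lies in $[\inf Q,\sup Q]$. The choice $\psi=\exp$ gives Bayes' rule.

**Definition 2.3.** For $0\le\alpha\le1$ and $\kappa>0$, the *$(\alpha,\kappa)$-rule* is (3) with
$$
\psi(u)=\begin{cases}(1-u/\kappa)^{-\kappa},&u\le0,\\ \{1+(1-\alpha)u\}^{1/(1-\alpha)},&u\ge0,\end{cases}
$$
where the second expression means $e^u$ if $\alpha=1$.

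**Remark 2.2.** Formula (3) is a mirror ascent step (Beck and Teboulle (2003)), and $\psi$ is a deformed exponential (Naudts (2004)). Polynomial links with this normalization were used for bandit problems by Audibert and Bubeck (2009). Our contribution is the sensitivity analysis and the proof of optimality.

**Proposition 2.1.** *Every rule (3) satisfies (R1)–(R3), and*
$$
s(\pi;Q)\le\Big\|\frac{\psi'(\xi+Q-\tau)}{\psi'(\xi)}\Big\|_\infty,\qquad
\operatorname{Lip}(Q)\le\sup_{u\in\mathbb R}\frac{\psi'(u+\operatorname{osc}Q)}{\psi'(u)}.\tag{4}
$$

*Proof.* Uniqueness of $\tau$ gives (R1). For $\pi=\mathbf 1$ we have $\xi=0$, and $\tau$ depends only on the distribution of $Q$. This gives (R2). Adding $h$ to $\xi+Q$ changes $\tau$ by at most $\|h\|_\infty$, which gives (R3).

Take two priors and label them so that $\tau_\pi\ge\tau_\nu$. By Cauchy's mean value theorem,
$$
(U_Q\pi-U_Q\nu)_+\le\{\psi(\xi_\pi+Q-\tau_\pi)-\psi(\xi_\nu+Q-\tau_\pi)\}_+
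=\frac{\psi'(u+Q-\tau_\pi)}{\psi'(u)}(\pi-\nu)_+,
$$
where $u$ lies between $\xi_\pi$ and $\xi_\nu$. The $L^1$ distance between two densities is twice the integral of the positive part of their difference. Since $Q-\tau_\pi\le\operatorname{osc}Q$ and $\psi'$ is nondecreasing, the second bound follows. When one prior tends uniformly to the other, $\|\xi_\pi-\xi_\nu\|_\infty$ and $\tau_\pi-\tau_\nu$ tend to zero. This gives the first bound. □

## 3 Asymptotic properties of the rules

In Sections 3 and 4 we put
$$
r_n=n^{-1/\{2+p(1-\alpha)\}},\quad\text{so that}\quad nr_n^2=r_n^{-p(1-\alpha)},\qquad r_n^{-p\alpha}=\frac1{nr_n^{p+2}}.\tag{5}
$$
As $\alpha$ increases from 0 to 1, $r_n$ ranges from $n^{-1/(p+2)}$ to $n^{-1/2}$. Let $\ell_n=nr_n^2$ if $\alpha<1$, and $\ell_n=\log n$ if $\alpha=1$. In both cases $\ell_n=o(n)$.

**Lemma 3.1.** *For the $(\alpha,\kappa)$-rule, suppose that $Q$ satisfies (2) and $\|\xi\|_\infty\le K$. Put $\zeta=\xi+Q-\tau$. Then, for large $n$,*
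$$
\|U_Q\pi\|_\infty\le Cr_n^{-p},\qquad \zeta(\theta)\le C\ell_n-an\|\theta-\hat\theta\|^2,
$$
*where $C$ depends only on $b,K,p,\alpha$.*

*Proof.* Let $y=Q(\hat\theta)-\tau$. On $B(\hat\theta,r_n)\cap\Theta$, which has measure at least $cr_n^p$, we have $\zeta\ge y-K-bnr_n^2$. Since $\psi(\zeta)$ integrates to one,
$$
y\le K+bnr_n^2+\psi^{-1}(Cr_n^{-p}).
$$
By (5), this gives $y\le Cr_n^{-p(1-\alpha)}$ for $\alpha<1$, and $y\le p\log(1/r_n)+C$ for $\alpha=1$. Both claims follow from $\zeta\le y+K-an\|\theta-\hat\theta\|^2$. □

**Theorem 3.1.** *The $(\alpha,\kappa)$-rule has radius $r_n$. If $\alpha=1$, $(Q_n)$ is regular and $\pi\in\mathcal P$ is continuous, then the total variation distance between $U_{Q_n}\pi$ and $N_p(\hat\theta_n,(nJ)^{-1})$ tends to zero. If also $\kappa>1/2$, the mean of $U_{Q_n}\pi$ is $\hat\theta_n+o(n^{-1/2})$.*

*Proof.* By Lemma 3.1, there is $\varrho_n=O(\sqrt{\ell_n/n})$ such that
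$$
U_{Q_n}\pi(\theta)\le\Big(1+\frac{an}{2\kappa}\|\theta-\hat\theta_n\|^2\Big)^{-\kappa}\quad\text{outside }B(\hat\theta_n,\varrho_n).\tag{6}
$$
The integral of the right-hand side over $\Theta$ tends to zero. For $\alpha<1$ we have $\varrho_n=O(r_n)$, which proves the first claim in that case.

Let $\alpha=1$, and write $U_{Q_n}\pi=e^\zeta+w_n$. Since $e^u\le\psi(u)\le1$ for $u\le0$, we have $0\le w_n\le\min(1,U_{Q_n}\pi)$. Hence $\int w_n\to0$ by (6).

The function $e^\zeta$ is $1-\int w_n$ times the Bayes posterior for the continuous prior proportional to $e^\xi$. Under that posterior, the density of $z=\sqrt n(\theta-\hat\theta_n)$ converges to the $N_p(0,J^{-1})$ density in $L^1((1+\|z\|)dz)$. This follows from Taylor's theorem and dominated convergence, with (2) supplying the dominating function. This proves the normal limit, and hence the radius $n^{-1/2}$.

Finally, for $\kappa>1/2$,
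$$
\sqrt n\int\|\theta-\hat\theta_n\|w_n\le C\sqrt n\,\varrho_n^{p+1}+C\int_{\|x\|\le\sqrt p}(1+n\|x\|^2)^{1/2-\kappa}dx\to0 .
$$
This proves the statement about the mean. □

Thus, for $\alpha=1$ and $\kappa>1/2$, the conclusions of Theorems 3.1 and 3.2 of Nakagawa and Hashimoto (2020) remain valid in the present setting.

**Remark 3.1.** For every $\alpha$, a posterior mode maximizes $\xi+Q_n$. If $\pi\in\mathcal P$ is Lipschitz, (2) places the mode within $O(1/n)$ of $\hat\theta_n$. Taking $\alpha<1$ therefore widens the posterior but leaves its mode asymptotically equivalent to the minimum γ-divergence estimator.

## 4 Robustness of the rules

### 4.1 Influence of outliers

**Proposition 4.1.** *The $(\alpha,\kappa)$-rule has outlier influence $\delta_n=n^{-1-\kappa}$.*

*Proof.* Write $\Gamma(Q_n)=\psi(\zeta)$. The density $\Gamma(Q_n+h)$ is obtained from $\psi(\zeta+h)$ by a constant shift of the argument. Their difference has constant sign, so its $L^1$ norm is $|\int\psi(\zeta+h)-1|$. Hence
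$$
\|\Gamma(Q_n+h)-\Gamma(Q_n)\|_1\le2\int|\psi(\zeta+h)-\psi(\zeta)|.
$$
By Lemma 3.1, $\zeta+|h|\le-cn$ on the support of $h$ for large $n$. The right-hand side is therefore at most $2\|h\|_\infty\psi'(-cn)=O(n^{-1-\kappa})$. □

### 4.2 Sensitivity to the prior

We first record the behavior of the γ-posterior. The formula for $s$ below is that of Gustafson and Wasserman (1995).

**Proposition 4.2.** *For Bayes' rule and continuous $Q$,*
$$
s(\pi;Q)=\frac{e^{\max Q}}{\int e^Q\pi},\qquad \operatorname{Lip}(Q)\le e^{\operatorname{osc}Q}.
$$
*If $(Q_n)$ is regular, then $s(\mathbf 1;Q_n)\asymp n^{p/2}$, and for each $\varepsilon>0$ we have $S_\varepsilon(Q_n)\ge e^{cn}$ for large $n$.*

*Proof.* The upper bounds in the display follow from (4). The derivative of $U_Q$ at $\pi$ in a direction $\eta$ with $\int\eta=0$ is
$$
\frac{e^Q\eta-(U_Q\pi)\int e^Q\eta}{\int e^Q\pi}.
$$
Take $\eta=1_A-1_{A'}$, where $A,A'$ are disjoint sets of equal measure shrinking to a maximizer of $Q$. This gives equality for $s$. The order $n^{p/2}$ then follows from (2).

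Next take $P=-\lambda Q_n$, with a fixed $\lambda\in(0,1)$ so small that $\|P\|_{C^2}\le\varepsilon n$. Then
$$
s(\Gamma(P);Q_n)=\frac{e^{\max Q_n}\int e^{-\lambda Q_n}}{\int e^{(1-\lambda)Q_n}}\ge\int e^{\lambda(\max Q_n-Q_n)}\ge e^{cn},
$$
by Jensen's inequality and (2). □

**Theorem 4.1.** *For the $(\alpha,\kappa)$-rule, let $r_n$ be given by (5), let $\delta_n=n^{-1-\kappa}$, and let $(Q_n)$ be regular.*

(i) *For each $\pi\in\mathcal P$, $s(\pi;Q_n)=O\{1/(nr_n^{p+2})\}$. In particular, it is bounded when $\alpha=0$.*

(ii) *For $0<\varepsilon\le\varepsilon_0$, $S_\varepsilon(Q_n)=O\{1/(n\delta_nr_n^{p+2})\}$. For $\alpha=1$ this is $O(n^{p/2+1+\kappa})$.*

(iii) *If $\alpha<1$, then $\operatorname{Lip}(Q)\le C(1+\operatorname{osc}Q)^{\kappa+1/(1-\alpha)}$ for every bounded $Q$.*

*Proof.* We have $\psi'\le\max(1,\psi)^\alpha$. By Lemma 3.1, the numerator in the first bound of (4) is therefore $O(r_n^{-p\alpha})$. For a fixed prior the denominator is bounded below, so (i) follows from (5).

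For (ii), let $\pi=\Gamma(P)$ with $\|P\|_{C^2}\le\varepsilon n$. Then $U_{Q_n}\pi=\Gamma(Q_n+P)$, and $Q_n+P$ satisfies (2) for large $n$, uniformly in $P$. Lemma 3.1, applied with the uniform prior, again bounds the numerator by $Cr_n^{-p\alpha}$. Also $\psi^{-1}(\pi)\ge-\operatorname{osc}P\ge-2\varepsilon n$. The denominator is thus at least $\psi'(-2\varepsilon n)\ge c\delta_n$.

For (iii), the derivative of $\log\psi'$ is nonnegative, nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. Its integral over any interval of length $t$ is therefore at most its integral over $[-t,t]$. Hence
$$
\frac{\psi'(u+t)}{\psi'(u)}\le\frac{\psi'(t)}{\psi'(-t)}\le C(1+t)^{\alpha/(1-\alpha)+1+\kappa},
$$
and the second bound of (4) applies. □

## 5 Lower bounds

In this section the rule need not have the form (3), and $r_n\to0$ is arbitrary. The following lemma shows that a concentrated posterior must react to a small change of the quasi-likelihood on one side of its maximizer.

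**Lemma 5.1.** *Suppose that a rule satisfies (R2) and has radius $r_n$, and let $(Q_n)$ be regular. There are $H,c>0$ such that the following holds for all large $n$ and some $t_n>0$. Put*
$$
A^\pm=\{\theta\in B(\hat\theta_n,Hr_n):\pm(\theta-\hat\theta_n)_1>0\}.
$$
*Let $0<t<t_n$, let $A_0,A_1$ be a measurable partition of $A^+$, and let $h_j$ be bounded functions with $h_j=t$ on $A_j$ and $h_j=0$ on $A^-$. Then*
$$
\sum_{j=0}^1\|\Gamma(Q_n+h_j)-\Gamma(Q_n)\|_1\ge\frac{ct}{nr_n^2}.\tag{7}
$$

*Proof.* Put $D=\max Q_n-Q_n$ and $V(u)=|\{D\le u\}|$. Choose $L$ so that $K=B(\hat\theta_n,Lr_n)$ has $\Gamma(Q_n)(K)\ge1/2$ for large $n$. Put $u_1=anH^2r_n^2/2$. By (2), we can fix $H$ so large that, for large $n$,
$$
K\subset\{D\le u_1\},\qquad V(u_1)\ge4|K|.\tag{8}
$$

By (1), $D$ increases along each ray from $\hat\theta_n$ within $B_0$, with derivative between $2an\varrho$ and $2bn\varrho$ at distance $\varrho$. It reaches each level $u<2u_1$ at a distance $\varrho\asymp\sqrt{u/n}$ smaller than $Hr_n$. In polar coordinates, the images under $D$ of Lebesgue measure on $A^\pm$ therefore have densities $m^\pm$ satisfying
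$$
m^\pm(u)\ge\frac{c(u/n)^{p/2}}{u}\ge\frac{c'V(u)}{u_1},\qquad0<u<2u_1.\tag{9}
$$
The last step uses (2). Let $m_j$ be the corresponding density for $A_j$, so that $m_0+m_1=m^+$.

By (R2), $\Gamma(Q_n)=f(D)$ and $\Gamma(Q_n+h_j)=f_j(D-h_j)$ for nonincreasing functions $f,f_j$. Integrating only over $A_j$ and $A^-$ gives
$$
\begin{aligned}
\|\Gamma(Q_n+h_j)-\Gamma(Q_n)\|_1
&\ge\int|f_j(u)-f(u+t)|\,m_j(u+t)\,du+\int|f_j(u)-f(u)|\,m^-(u)\,du\\
&\ge\int\{f(u)-f(u+t)\}\min\{m_j(u+t),m^-(u)\}\,du.
\end{aligned}
$$
The sum of the two minima is at least $\min\{m^+(u+t),m^-(u)\}$. For $t<u_1$, by (9), the left-hand side of (7) is thus at least $c'/u_1$ times
$$
\begin{aligned}
\int_0^{u_1}\{f(u)-f(u+t)\}V(u)\,du
&=\int_{\{D\le u_1\}}\int_{D(\theta)}^{u_1}\{f(u)-f(u+t)\}\,du\,d\theta\\
&\ge t\int_K\{f(D+t)-f(u_1)\}.
\end{aligned}
$$

Since $f(u_1)V(u_1)\le1$, (8) gives $|K|f(u_1)\le1/4$. The function $f$ has countably many jumps and the level sets of $D$ in $K$ are null. Hence $\int_Kf(D+t)\to\int_Kf(D)\ge1/2$ as $t\downarrow0$. The last display is therefore at least $t/8$ for small $t$, which proves (7). □

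### 5.1 The uniform prior

**Theorem 5.1.** *If a rule satisfies (R1)–(R3) and has radius $r_n$, then for every regular $(Q_n)$,*
$$
\liminf_{n\to\infty}\,nr_n^{p+2}\,s(\mathbf 1;Q_n)>0.
$$

*Proof.* Apply Lemma 5.1 with $A_0=A^+$, $h_0=t1_{A^+}$, $A_1=\emptyset$ and $h_1=0$. Let $\nu_t=\Gamma(h_0)$. By (R1), $U_{Q_n}\nu_t=\Gamma(Q_n+h_0)$, so
$$
\|U_{Q_n}\nu_t-U_{Q_n}\mathbf 1\|_1\ge ct/(nr_n^2).
$$
By (R2), $\nu_t$ is constant on $A^+$ and on its complement, with the larger value on $A^+$. By (R3) at $Q=0$, $\|\nu_t-\mathbf 1\|_\infty\le Ct$ for small $t$, with $C$ independent of $n$. Thus
$$
\|\nu_t-\mathbf 1\|_1=2\int_{A^+}(\nu_t-1)\le Ctr_n^p.
$$
Divide the two bounds and let $t\downarrow0$. □

Together with Theorem 4.1(i), this shows that $n^{-1/(p+2)}$ is the best radius compatible with bounded sensitivity. At radius $n^{-1/2}$, no rule in the class avoids the Gustafson–Wasserman rate $n^{p/2}$.

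### 5.2 Priors from earlier updates

**Theorem 5.2.** *Suppose that a rule satisfies (R1)–(R3) and has radius $r_n$. Let $(Q_n)$ be regular and $\varepsilon>0$.*

(i) *We have $r_n^{p+2}S_\varepsilon(Q_n)\to\infty$.*

(ii) *If the rule has outlier influence $\delta_n$, then $\liminf_n n\delta_nr_n^{p+2}S_\varepsilon(Q_n)>0$.*

The proof finds a nearly flat part of the tail of an earlier posterior and moves it to the place where the new posterior concentrates. Exchanging thin adjacent slabs there changes the prior very little, while Lemma 5.1 forces the new posterior to change.

*Proof.* We may assume $\varepsilon\le\varepsilon_0$. Using a partition of unity, choose a smooth function $W$ on $\mathbb R^p$, of period one in each coordinate, with two properties:

- On $\Theta$ it has a unique maximizer $z$, which is interior and nondegenerate.
- There are disjoint cubes $E=v+[-2d,2d]^p$ and $E'=v'+[-2d,2d]^p$ in $\Theta\setminus\{z\}$ such that $W(v+x)=W(v'+x)=x_1$ for $x\in[-2d,2d]^p$.

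Fix $\lambda>0$ so small that $\lambda W$ and $\theta\mapsto\lambda\theta_1$ have $C^2(\Theta)$ norm at most $\varepsilon$, and put $N=\lambda n$. All translates of $W$ have the same distribution on $\Theta$. By (R2), there is a single nondecreasing $F_n\ge0$ such that
$$
\Gamma(NW(\cdot-y))=F_n(W(\cdot-y))\qquad\text{for all }y\in\mathbb R^p.
$$
Put $\Omega_n=F_n(d)-F_n(-d)$.

*Step 1: bounds on $\Omega_n$.* The sequence $(NW)$ is regular, so $\Gamma(NW)(E)\to0$. On a fixed part of $E$ of positive measure, this density is at least $F_n(d)$. Hence
$$
\Omega_n\to0.\tag{10}
$$

Now let $h$ be smooth, equal to 1 on $E$, and equal to 0 on $E'$ and near $z$. For $x\in[-2d,2d-1/N]\times[-2d,2d]^{p-1}$, the function $NW+h$ has the same value at $v+x$ and at $v'+x+e_1/N$. By (R2), so does $\Gamma(NW+h)$. The triangle inequality gives, for $N\ge1/d$,
$$
\|\Gamma(NW+h)-\Gamma(NW)\|_1\ge(4d)^{p-1}\int_{-2d}^{2d-1/N}\{F_n(x+1/N)-F_n(x)\}\,dx\ge\frac{(4d)^{p-1}\Omega_n}{N}.
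$$
Under the assumption of (ii), it follows that
$$
\Omega_n=O(n\delta_n).\tag{11}
$$

*Step 2: a flat point.* There is $x_n\in[-d/2,d/2]$ such that
$$
F_n(x_n+\varrho)-F_n(x_n-\varrho)\le6\Omega_n\varrho/d\qquad\text{for all }0<\varrho\le d/2.\tag{12}
$$
Otherwise $[-d/2,d/2]$ is covered by finitely many open intervals in $[-d,d]$ that violate this inequality. Vitali's covering lemma gives a disjoint subfamily whose radii sum to at least $d/6$. The increments of $F_n$ over this subfamily sum to more than $\Omega_n$, which is impossible.

*Step 3: the prior.* Let $\theta_n^*$ maximize $Q_n(\theta)+N\theta_1$. Define
$$
y_n=\theta_n^*-v-x_ne_1,\qquad P_n=NW(\cdot-y_n),\qquad \pi_n=\Gamma(P_n),\qquad R_n=Q_n+P_n.
$$
Then $\|P_n\|_{C^2}\le\varepsilon n$, and
$$
W(\theta-y_n)=x_n+(\theta-\theta_n^*)_1\qquad\text{on }B(\theta_n^*,d).\tag{13}
$$
For large $n$, the point $\theta_n^*$ lies in $B_0$, and by (13) it is a critical point of $R_n$. It is therefore the maximizer of $R_n$.

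We claim that, for some $c>0$ and all large $n$,
$$
s(\pi_n;Q_n)\ge\frac{c}{\Omega_nr_n^{p+2}},\tag{14}
$$
where $c/0=\infty$. By (10) and (11), this proves the theorem.

It suffices to show that every subsequence has a further subsequence along which (14) holds for some $c$. Since $(y_n)$ is bounded, we may assume $y_n\to y$. Defining $R_n=Q_n+NW(\cdot-y)$ at the omitted indices gives a regular sequence, so Lemma 5.1 applies to $(R_n)$. Let $H$ and $A^\pm$ be as in that lemma.

*Step 4: exchanging slabs.* Fix a large $n$ in the subsequence. For small $t>0$, put $w=t/N$ and
$$
A_j=\{\theta\in A^+:\lfloor\theta_1/w\rfloor\equiv j\pmod 2\},\qquad j=0,1.
$$
The sets $A_j$ and $A_j+we_1$ are disjoint and do not meet $A^-$. Let $T_j$ exchange them by translation and fix all other points. This map preserves Lebesgue measure. By (13), the function $h_j=P_n\circ T_j-P_n$ equals $t$ on $A_j$, equals $-t$ on $A_j+we_1$, and vanishes elsewhere.

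Put $\nu_j=\Gamma(P_n+h_j)$. By (R2), $\nu_j=\pi_n\circ T_j$. By (R3), $\|\nu_j-\pi_n\|_\infty\to0$ as $t\downarrow0$. For $w\le Hr_n\le d/4$, (12) and (13) give
$$
\begin{aligned}
\sum_j\|\nu_j-\pi_n\|_1
&\le2(2Hr_n)^{p-1}\int_{x_n}^{x_n+Hr_n}\{F_n(x+w)-F_n(x)\}\,dx\\
&\le2(2Hr_n)^{p-1}\,w\,\{F_n(x_n+2Hr_n)-F_n(x_n)\}
\le\frac{Ct\,\Omega_nr_n^p}{n}.
\end{aligned}
$$
On the other hand, (R1) and Lemma 5.1 give
$$
\sum_j\|U_{Q_n}\nu_j-U_{Q_n}\pi_n\|_1=\sum_j\|\Gamma(R_n+h_j)-\Gamma(R_n)\|_1\ge\frac{ct}{nr_n^2}.
$$
Comparing these bounds and letting $t\downarrow0$ proves (14). □

Theorems 3.1, 4.1, 5.1 and 5.2 and Proposition 4.1 combine as follows.

**Corollary 5.1.** *Let $1/(p+2)\le\rho\le1/2$ and $\kappa>0$. Let $(Q_n)$ be regular and $0<\varepsilon\le\varepsilon_0$. Among rules satisfying (R1)–(R3) with radius $n^{-\rho}$ and outlier influence $n^{-1-\kappa}$, the smallest possible orders are*
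$$
s(\mathbf 1;Q_n)\asymp n^{(p+2)\rho-1},\qquad S_\varepsilon(Q_n)\asymp n^{(p+2)\rho+\kappa}.
$$
*The $(\alpha,\kappa)$-rule with $2+p(1-\alpha)=1/\rho$ attains both.*

### 5.3 Arbitrary priors

The last bound is exact and holds for each individual quasi-likelihood.

**Theorem 5.3.** *If a rule satisfies (R1) and (R2) and is asymptotically normal, then for every nonconstant $Q\in C^2(\Theta)$,*
$$
\operatorname{Lip}(Q)\ge e^{\operatorname{osc}Q}.
$$
*Bayes' rule attains equality.*

*Proof.* Fix $0<t<\operatorname{osc}Q$ and interior points $\theta',\theta''$ with $Q(\theta'')-Q(\theta')>t$. Let $P_m(\theta)=-m\|\theta-\theta'\|^2/2$.

As $m\to\infty$, both $(P_m)$ and $(P_m+Q)$ are regular with $J=I$, and the maximizer of $P_m+Q$ is $\theta'+O(1/m)$. Hence both $\Gamma(P_m)$ and $\Gamma(P_m+Q)$ are within $o(1)$ of $N_p(\theta',I/m)$ in total variation.

Let $\Phi$ and $\phi$ be the standard normal measure and density on $\mathbb R^p$. Choose $z$ with $\|z\|^2/2=t$. Take $y>0$, and take $x>0$ so small that $(\|z\|+x)^2/2<Q(\theta'')-Q(\theta')$. Put
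$$
X=B\Big(\theta'+\frac z{\sqrt m},\frac x{\sqrt m}\Big),\qquad
X'=B\Big(\theta'',\frac x{\sqrt m}\Big),\qquad
Y=B\Big(\theta',\frac y{\sqrt m}\Big).
$$
For large $m$, let $T$ exchange $X$ and $X'$ by translation and fix all other points. Define $\pi=\Gamma(P_m)$ and $\nu=\Gamma(P_m\circ T)$. By (R2), $\nu=\pi\circ T$, so
$$
\tfrac12\|\nu-\pi\|_1\le\pi(X)+\pi(X')\to\Phi(B(z,x)).\tag{15}
$$

By (R1), $U_Q\pi=\Gamma(P_m+Q)$ and $U_Q\nu=\Gamma(P_m\circ T+Q)$. By the choice of $x$, for large $m$ every value of $P_m\circ T+Q$ on $X'$ exceeds every value on $Y$. Monotonicity in (R2) then gives
$$
(U_Q\nu)(X')\ge(x/y)^p\,(U_Q\nu)(Y).
$$
Put $d_m=\frac12\|U_Q\nu-U_Q\pi\|_1$. Since $(U_Q\pi)(X')\to0$ and $(U_Q\pi)(Y)\to\Phi(B(0,y))$, we obtain
$$
d_m\ge(x/y)^p\{\Phi(B(0,y))-d_m\}-o(1).
$$
Together with (15), this yields
$$
\operatorname{Lip}(Q)\ge\frac{(x/y)^p}{1+(x/y)^p}\cdot\frac{\Phi(B(0,y))}{\Phi(B(z,x))}.
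$$
Let $x\downarrow0$ and then $y\downarrow0$. The right-hand side tends to $\phi(0)/\phi(z)=e^t$. Letting $t\uparrow\operatorname{osc}Q$ proves the bound.

Bayes' rule is asymptotically normal, as noted in the proof of Theorem 3.1. Equality for it follows from Proposition 4.2. □

**Remark 5.1.** Asymptotic normality in Theorem 5.3 cannot be weakened to radius $n^{-\rho}$ for any $\rho<1/2$. By Theorem 4.1(iii), such a radius is compatible with a global sensitivity polynomial in $\operatorname{osc}Q$.

## 6 Concluding remarks

Within the class (R1)–(R3), the room for improving the γ-posterior depends on which priors are considered. If its normal limit is to be kept, the γ-posterior is already optimal in order at the uniform prior and exactly optimal over all priors. Over priors worth a small fraction of the sample, its exponential sensitivity can be reduced to $n^{p/2+1+\kappa}$. The price is that a remote outlier has polynomially small rather than exponentially small influence, and Theorem 5.2 shows that this price is necessary.

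The results concern compact parameter boxes and total variation. The constructed rules depend on the reference measure, so they are not invariant under general reparametrization. The lower bounds do not cover procedures defined only for a restricted family of priors or quasi-likelihoods. We leave open whether polynomial global sensitivity is possible with radius exactly $n^{-1/2}$ and a non-normal limit.
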